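\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{Eg}{Example}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{\bf Periodic Trading without Periodic Targets:\\
Endogenous Cycles in a Mean-field Liquidation Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Chen, Wu, Xu and Zhang explain periodic trading volume by giving a major trader a periodic target. We show that competition can produce periodicity when no input is periodic. In our liquidation game, identical small sellers track a constant-rate target and pay a spread that narrows with trailing volume. We study all deterministic open-loop Nash equilibria and, without a major trader, find an explicit threshold for the slope of the spread. If the slope is below it at every volume, all equilibria are flat away from the ends of the horizon. If the slope at the target volume is above it, all equilibria oscillate throughout any long horizon. The threshold is finite only when the incentive to front-run is strong enough. We prove that all equilibria are periodic up to exponentially decaying transients in two regimes above the threshold: for a small tracking penalty and generic spreads, and near the threshold when the slope has a nondegenerate global maximum at the target volume. When the cycle in these regimes is unique, a nearly resonant major trader with arbitrarily weak price impact locks it to her clock, and its amplitude does not vanish with her impact.
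\end{abstract}

\noindent{\bf Keywords}: Endogenous periodicity; Optimal liquidation; Mean-field game; Turnpike property; Phase locking.

\section{Introduction}

\paragraph{Motivation.}
Trading in electronic markets arrives in regular bursts, at intervals that range from a second to a quarter of an hour \cite{HS,BN,WZD,KH}. Chen, Wu, Xu and Zhang \cite{CWXZ} ask what drives these patterns and how strategic interaction changes them. They study a mean-field game (MFG) in which a major trader tracks a periodic target and minor traders front-run her. They conclude that the interaction weakens the periodicity.

In that model the period is an input. The equilibrium equations are linear and have no oscillatory mode (Remark~\ref{rmk:linear}), and the periodic response of the minor traders vanishes with the major trader's price impact. The question of the cause is thus passed on to whoever chooses the target. Can rational traders with perfectly smooth targets be forced by competition to trade periodically?

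\paragraph{Our work and contributions.}
We show that they can. We keep the linear price impact and quadratic penalties of \cite{CWXZ}. Our minor traders are identical, only sell, and track a target with constant rate $\rho$. They pay a half-spread $s(L)$ that is a nonincreasing analytic function of their trailing aggregate volume $L$. Narrower spreads in more active markets have been documented since \cite{Dem}.

Let $a$ be the temporary impact, $\lambda$ the permanent impact, $\phi$ the tracking penalty and $1/\kappa$ the memory of $L$. Put $g=-s'$ and
\begin{equation}\label{eq:gstar}
g_*:=\frac{\lambda}{\kappa}+\frac{2a\lambda\kappa}{\lambda\kappa-2\phi}
\quad\text{if }\lambda\kappa>2\phi,
\qquad g_*:=+\infty\quad\text{otherwise}.
\end{equation}
The following results hold for \emph{every} deterministic open-loop equilibrium on a long horizon, with constants that do not depend on the horizon. In the first two, the major trader has no price impact.

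\begin{enumerate}
\item \emph{A threshold} (Theorem~\ref{thm:threshold}). If $g<g_*$ everywhere, volume is exponentially close to $\rho$ away from the ends of the horizon. If $g(\rho)>g_*$, volume swings above and below $\rho$ by a fixed amount in every time window of a fixed length. Neither statement needs a small parameter.

\item \emph{Periodicity} (Theorems~\ref{thm:periodic} and \ref{thm:onset}). Suppose that $g(\rho)>2a+\lambda/\kappa$, that a generic nondegeneracy condition holds, and that $\phi$ is small. Then volume follows one of finitely many periodic profiles, with at most one switch and exponentially decaying errors. For any $\phi<\lambda\kappa/2$, the same holds with a single profile just above the threshold, provided that $g$ has a nondegenerate global maximum at $\rho$. There we compute the period and the amplitude to leading order.

\item \emph{The role of the major trader} (Theorem~\ref{thm:major}). Suppose that the profile in item 2 is unique and that the major trader has weak impact. If her target has constant rate, she inherits the cycle of the crowd. If her target is sinusoidal with a frequency close enough to that of the cycle, the crowd locks to her clock. The amplitude of volume stays bounded away from zero as her impact tends to zero.
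\end{enumerate}

An infinitesimal trader cares about $\lambda$ only because it rewards selling ahead of the others. Since $g_*=\infty$ for small $\lambda$, front-running is necessary for our cycles. The force that damps an imposed periodicity in \cite{CWXZ} can therefore also create one. Informally, a burst of selling narrows the spread and attracts more selling, but with a lag. Front-running pulls that selling earlier. At one frequency the lead cancels the lag, and the burst reproduces itself.

We do not prove exact periodicity for all parameters above the threshold. Outside the two regimes of item 2, we prove only the persistent oscillation of item 1.

\paragraph{Related literature.}
Two bodies of work are relevant.\vspace{.5em}

\noindent\underline{Cycles in mean-field games and economic dynamics.}
Oscillating or periodic solutions of non-monotone MFGs are constructed in \cite{Cir,CN,CC}. Masoero \cite{Mas} finds potential games whose minimizers do not become stationary. Dai Pra, Sartori and Tolotti \cite{DST} find a periodic equilibrium that coexists with convergent ones in a two-state game. In \cite{YMMS} each player is already an oscillator, and Ni \cite{Ni} obtains periodic solutions and studies convergence to them under the assumption that the Mather set contains a periodic orbit. In our game no trader cycles in a constant environment, and the conclusions cover all equilibria, so no selection principle is needed.

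Hopf bifurcation is a classical source of economic cycles \cite{BeN,BGP}. The closest structure that we know is that of Wirl \cite{Wirl}, who obtains local limit cycles for competitive agents facing a sluggish externality. Our conclusions are global, and Theorems~\ref{thm:threshold} and \ref{thm:periodic} are not confined to a neighborhood of a bifurcation. We use classical tools: Lyapunov functions of the kind known for third-order equations \cite{Bar}, rotated vector fields \cite{Duff}, and phase reduction \cite{PRK}.\vspace{.5em}

\noindent\underline{Liquidation games and trade clustering.}
Mean-field versions of the Almgren--Chriss model \cite{AC} are developed in \cite{CL,FGHP}, and linear feedback through self-exciting order flow is added in \cite{FHX}. Periodic behavior in such games comes from a periodic target in \cite{CWXZ} and from a periodic penalty in \cite{CMN}. The oscillations in \cite{SZ} take place at the scale of an exogenous time grid. The idea that volume attracts volume is central to Admati and Pfleiderer \cite{AP}, and make/take liquidity cycles are modeled in \cite{FKK}. Zhou, Chen and Wei \cite{ZCW} obtain manipulation cycles from a Hopf bifurcation in a reduced model of a learning agent. We know of no earlier continuous-time, time-homogeneous liquidation game in which all equilibria are shown to cycle.

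\paragraph{Organization and notations.}
Section~\ref{sec:model} sets up the game and Section~\ref{sec:eq} characterizes its equilibria. Section~\ref{sec:main} states the main results, and Section~\ref{sec:proofs} contains all proofs.

A dot denotes a time derivative, $x^\pm=\max(\pm x,0)$, and $\|\cdot\|$ is the supremum norm. Constants $C,\nu>0$ may change between occurrences. They may depend on the model parameters, but never on the horizon or on the equilibrium. The amplitude of a periodic function is $\mathcal A[f]=\frac12(\max f-\min f)$. A periodic orbit is \emph{hyperbolic} if the derivative of its Poincar\'e map has no eigenvalue of modulus one.

\section{Mean-field Liquidation Game with a Volume-Dependent Spread}\label{sec:model}

\subsection{The Game}

Each of a continuum of minor traders must sell $\rho T$ shares during $[0,T]$. Her target inventory is the constant-rate schedule $\rho(T-t)$. She chooses a selling rate $u\in L^2([0,T])$ with $u\ge0$. The major trader has the target $\rho_0(T-t)+b\sin\omega t$ and chooses a selling rate $u^0\in L^2([0,T])$ of any sign. The excess inventories over the targets must satisfy
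\[
\dot X=\rho-u,\qquad \dot X^0=\rho_0-b\omega\cos\omega t-u^0,\qquad X_0=X_T=X^0_0=X^0_T=0 .
\]
Let $\bar u$ be the average rate of the minor traders, which we call the volume. The price and the trailing volume follow
\[
\dif S_t=-(\lambda\bar u_t+\lambda_0u^0_t)\dif t+\sigma\dif W_t,\qquad \dot L=\kappa(\bar u-L),
\]
where $W$ is a Brownian motion and $L_0$ is given. A minor trader sells at the price $S_t-s(L_t)-au_t$. Her cost is her expected shortfall relative to executing the target at the price $S$, plus a tracking penalty. After an integration by parts, this is
\begin{equation}\label{eq:J}
J(u;\bar u,u^0)=\int_0^T\big[au^2+s(L)u+X(\lambda\bar u+\lambda_0u^0)+\phi X^2\big]\dif t .
\end{equation}
The major trader keeps the objective that she has in \cite{CWXZ}. She does not pay the spread, her trades are not counted in $L$, and she minimizes
\begin{equation}\label{eq:J0}
J^0(u^0;\bar u)=\int_0^T\big[a_0(u^0)^2+\lambda X^0\bar u+\phi_0(X^0)^2\big]\dif t .
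\end{equation}
The following assumption is in force throughout.

\begin{assumption}
The constants $a,a_0,\phi,\phi_0,\lambda,\kappa,\rho,\omega,L_0$ are positive, and $\lambda_0,\rho_0,b\ge0$. The function $s:[0,\infty)\to[0,\infty)$ is nonincreasing, Lipschitz, and real-analytic on $(0,\infty)$.
\end{assumption}

We write $g=-s'$ and $\Delta=s(0)-s(\infty)$.

\begin{defn}[Open-loop Nash Equilibrium]
An equilibrium is a pair $(u,u^0)$ of deterministic admissible rates such that $u$ minimizes $J(\cdot\,;u,u^0)$ and $u^0$ minimizes $J^0(\cdot\,;u)$.
\end{defn}

Both costs are strictly convex in the trader's own rate. Hence no one gains from a random deviation, and all minor traders have the same best response. We do not consider equilibria in which the aggregate flow is itself random. When $\lambda_0=0$, the major trader has no effect on the minor traders.

\subsection{Periodic Turnpikes}

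The next notion plays the role of the periodic-trend decomposition of \cite{CWXZ}.

\begin{defn}[Periodic Turnpike]
Let $U^1,\dots,U^k$ be nonconstant continuous periodic functions. The game has a periodic turnpike with these profiles if there are $C,\nu>0$ with the following property. For every large $T$ and every equilibrium, there are $t_*\in[0,T]$, indices $i,j$ and phases $\vartheta_1,\vartheta_2$ such that
\begin{equation}\label{eq:turnpike}
\begin{aligned}
|u_t-U^i(t+\vartheta_1)|&\le C\big(e^{-\nu t}+e^{-\nu(t_*-t)}\big), &&0\le t\le t_*,\\
|u_t-U^j(t+\vartheta_2)|&\le C\big(e^{-\nu(t-t_*)}+e^{-\nu(T-t)}\big), &&t_*\le t\le T.
\end{aligned}
\end{equation}
The turnpike is simple if $k=1$ and one can always take $t_*=0$.
\end{defn}

\begin{rmk}[The linear game has no oscillatory mode]\label{rmk:linear}
The deterministic equilibrium equations of \cite[Section 3.4.2]{CWXZ} have the characteristic polynomial
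$(a_0z^2-\phi_0)(az^2+\lambda z/2-\phi)-\lambda\lambda_0z^2/4$.
For $\lambda_0>0$ it is positive at $0$ and at $\pm\infty$, and negative at $\pm\sqrt{\phi_0/a_0}$. So all four roots are real.
\end{rmk}

\section{The Open-Loop Nash Equilibrium}\label{sec:eq}

Put $z_0=\lambda\rho/(2\phi)$ and $Z=-X-z_0$.

\begin{prop}[Characterization]\label{prop:char}
A pair $(u,u^0)$ is an equilibrium if and only if it comes from a solution of
\begin{gather}
\dot Z=u-\rho,\quad \dot p=2\phi Z-\lambda(u-\rho)-\lambda_0u^0,\quad \dot L=\kappa(u-L),\quad u=\frac{(p-s(L))^+}{2a},\label{eq:minor}\\
\dot X^0=\rho_0-b\omega\cos\omega t-u^0,\qquad 2a_0\dot u^0=-2\phi_0X^0-\lambda u,\label{eq:major}
\end{gather}
with $Z_0=Z_T=-z_0$, $X^0_0=X^0_T=0$ and the given $L_0$.
\end{prop}

\begin{prop}[Existence and Uniform Bounds]\label{prop:exist}
There are $\bar\lambda,T_0,C>0$ such that, for $0\le\lambda_0\le\bar\lambda$ and $T\ge T_0$, an equilibrium exists and every equilibrium satisfies $\|(Z,p,L,X^0,u^0)\|\le C$. The constants are uniform for $\omega$ in bounded sets.
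\end{prop}

Sections~\ref{pf:char} and \ref{pf:exist} give the proofs. We neither claim nor use uniqueness. From now on $T\ge T_0$.

\section{Endogenous Periodic Phenomena}\label{sec:main}

\subsection{The Threshold for Oscillation}

Recall $g_*$ from \eqref{eq:gstar}. When $\lambda\kappa>2\phi$, put
\[
\omega_*:=\sqrt{(\lambda\kappa-2\phi)/(2a)} .
\]

\begin{thm}[Threshold]\label{thm:threshold}
Let $\lambda_0=0$.
\begin{enumerate}
\item[(i)] If $g(L)<g_*$ for all $L>0$, then every equilibrium satisfies
$|u_t-\rho|\le C(e^{-\nu t}+e^{-\nu(T-t)})$.
\item[(ii)] If $g(\rho)>g_*$, then there are $\delta,H>0$, independent of $T$, such that every equilibrium satisfies
\[
\max_I u\ge\rho+\delta\quad\text{and}\quad\min_I u\le\rho-\delta
\]
on every interval $I\subset[0,T]$ of length $H$.
\end{enumerate}
\end{thm}

The proof is in Section~\ref{pf:threshold}. If $g$ is largest at $\rho$, the two cases cover everything except $g(\rho)=g_*$.

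\begin{rmk}[Front-running creates the oscillation]
If $\lambda\le2\phi/\kappa$, part (i) applies however steep the spread is. The minimum of $g_*$ over $\lambda$ is $2(\sqrt a+\sqrt\phi/\kappa)^2$. Whenever $g(\rho)$ exceeds this number, part (ii) applies for $\lambda$ in a nonempty bounded interval. Raising $\lambda$ from a small value into that interval destroys all flat equilibria.
\end{rmk}

\subsection{Periodicity of All Equilibria}

The first regime is that of a small tracking penalty. It is governed by the planar system
\begin{equation}\label{eq:planar}
\dot p=\lambda(\rho-u),\qquad \dot L=\kappa(u-L),\qquad u=(p-s(L))^+/(2a).
\end{equation}

\begin{assumption}\label{ass:nondeg}
We have $g(\rho)>2a+\lambda/\kappa$, and every periodic orbit of \eqref{eq:planar} is hyperbolic.
\end{assumption}

Note that $2a+\lambda/\kappa$ is the limit of $g_*$ as $\phi\to0$. The hyperbolicity requirement is generic in the following sense.

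\begin{prop}[Genericity]\label{prop:generic}
Fix $s,a,\lambda,\kappa,\rho$. For Lebesgue-almost every $\mu$ with $\mu g(\rho)>2a+\lambda/\kappa$, the spread $\mu s$ satisfies Assumption~\ref{ass:nondeg}.
\end{prop}

\begin{thm}[Periodic Turnpike for a Small Tracking Penalty]\label{thm:periodic}
Let $\lambda_0=0$ and let Assumption~\ref{ass:nondeg} hold. Then \eqref{eq:planar} has a finite number $k\ge1$ of periodic orbits. For every sufficiently small $\phi>0$, the game has a periodic turnpike with $k$ profiles, and it is simple if $k=1$. As $\phi\to0$, the profiles converge locally uniformly to the rates $u$ along the periodic orbits of \eqref{eq:planar}, and the periods converge too.
\end{thm}

Both results are proved in Section~\ref{pf:periodic}. The cycles need not be small, and the theorem allows them to contain pauses in which nobody sells. The second regime allows any $\phi$ with $g_*<\infty$.

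\begin{thm}[Onset of Periodicity]\label{thm:onset}
Let $\lambda_0=0$ and $\lambda\kappa>2\phi$. Suppose that $g(L)\le g(\rho)=g_*$ for all $L>0$ and that $g''(\rho)<0$. For every $\mu>1$ close enough to $1$, the game with spread $\mu s$ has a simple periodic turnpike. As $\mu\downarrow1$, the period of its profile $U$ tends to $2\pi/\omega_*$, and
\[
\mathcal A[U]^2\sim\frac{8g_*}{|g''(\rho)|}\Big(1+\frac{\omega_*^2}{\kappa^2}\Big)(\mu-1).
\]
\end{thm}

See Section~\ref{pf:onset} for the proof. The profiles in both theorems come from periodic solutions of \eqref{eq:minor}, so they obey the following bounds, proved in Section~\ref{pf:threshold}.

\begin{prop}[Size and Period of a Cycle]\label{prop:size}
Let $\lambda_0=0$. Every nonconstant periodic solution of \eqref{eq:minor} has period at least $2\pi/\omega_*$. Its volume has mean $\rho$ and satisfies $|u-\rho|\le\Delta/(2a)$. The periodic component $-\lambda Z$ of the expected price satisfies $|\lambda Z|\le\Delta$.
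\end{prop}

\subsection{The Major Trader as a Pacemaker}

\begin{thm}[Inheritance and Locking]\label{thm:major}
Consider the setting of Theorem~\ref{thm:periodic} with $k=1$ and $\phi$ small enough, or that of Theorem~\ref{thm:onset} with $\mu-1$ small enough. Let $U$ be the profile and $2\pi/\Omega$ its minimal period. Fix $a_0,\phi_0,\rho_0,b$.
\begin{enumerate}
\item[(i)] Let $b=0$. For all small $\lambda_0>0$, the game has a simple periodic turnpike. The major trader's rate $u^0$ satisfies the same estimate, with a nonconstant profile of the same period.
\item[(ii)] Let $b>0$. There are $c_1\in\R$ and $c_2>0$ such that, for all small $\lambda_0>0$ and all $\omega$ with
\begin{equation}\label{eq:tongue}
|\omega-\Omega-c_1\lambda_0|\le c_2\lambda_0,
\end{equation}
the game has a periodic turnpike with at most two profiles. They have period $2\pi/\omega$, and one can always take $\vartheta_1=\vartheta_2=0$.
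\end{enumerate}
In both cases, the amplitudes of the minor traders' profiles converge to $\mathcal A[U]>0$ as $\lambda_0\to0$.
\end{thm}

The proof occupies Section~\ref{pf:major}. In \cite[Proposition 3]{CWXZ}, the periodic component of the minor traders is $O(\lambda_0)$. In part (ii) it is of order one. The major trader sets the timing, and the crowd supplies the amplitude.

\subsection{Special Cases}

\begin{Eg}[Power-law Spread]
Let $s(L)=\bar s\,(r+L)^{-\alpha}$ with $r,\alpha>0$. Theorem~\ref{thm:threshold}(ii) applies when $\alpha s(\rho)/(r+\rho)>g_*$. Theorem~\ref{thm:periodic} applies for almost every $\bar s$ with $\alpha s(\rho)/(r+\rho)>2a+\lambda/\kappa$.
\end{Eg}

\begin{Eg}[Two-level Spread]
Let $s(L)=\bar s-h\tanh((L-\rho)/r)$ with $\bar s\ge h>0$ and $r>0$. Then $g$ has a nondegenerate global maximum $h/r$ at $\rho$. The threshold is exactly $h/r=g_*$, and Theorem~\ref{thm:onset} describes the transition. If $h\le a\rho$, then $u>0$ on the periodic orbits of \eqref{eq:planar} (they lie in the rectangle \eqref{eq:rect} below). On them, $\ell=L-\rho$ solves
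\[
\frac{2a}{\kappa}\ddot\ell+\Big(2a+\frac\lambda\kappa-\frac hr\operatorname{sech}^2\frac\ell r\Big)\dot\ell+\lambda\ell=0 .
\]
For $h/r>2a+\lambda/\kappa$, the primitive of the damping coefficient is odd, is negative up to its only positive zero, and increases to infinity beyond it. Li\'enard's theorem \cite[Section 3.8]{Per} then gives a unique periodic orbit. So $k=1$, and for small $\phi$, Theorems~\ref{thm:periodic} and \ref{thm:major} apply for almost every such $h$.
\end{Eg}

\section{Proofs}\label{sec:proofs}

Put $p_-=2a\rho+s(\infty)$ and $p_+=2a\rho+s(0)$. Then $u<\rho$ when $p<p_-$, and $u>\rho$ when $p>p_+$. A tilde denotes the difference of two solutions.

\subsection{Proof of Proposition~\ref{prop:char}}\label{pf:char}

Let $\hat p$ be a primitive of $-(2\phi X+\lambda\bar u+\lambda_0u^0)$. Integrating by parts, the derivative of \eqref{eq:J} at $u$ towards an admissible $v$ is $\int_0^T(2au+s(L)-\hat p)(v-u)\dif t$. By convexity, $u$ is optimal exactly when this is nonnegative for all $v\ge0$ with $\int_0^T v\dif t=\rho T$. This means that, for some constant $c$, we have $2au+s(L)-\hat p\ge c$ almost everywhere, with equality where $u>0$. With $p=\hat p+c$, the condition reads $u=(p-s(L))^+/(2a)$. Setting $\bar u=u$ gives \eqref{eq:minor}. The same computation for \eqref{eq:J0}, without the sign constraint, gives \eqref{eq:major}. \qed

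\subsection{Proof of Proposition~\ref{prop:exist}}\label{pf:exist}

Let $T\ge1$. For continuous functions $\hat s:[0,T]\to[s(\infty),s(0)]$ and $F:[0,T]\to\R$, consider
\begin{equation}\label{eq:aux}
\dot Z=u-\rho,\quad \dot p=2\phi Z-\lambda(u-\rho)-F,\quad u=(p-\hat s)^+/(2a),\quad Z_0=Z_T=-z_0 .
\end{equation}

\underline{Step 1: bounds.} Put $P=p+\lambda Z$, so that $\dot P=2\phi Z-F$, and put $z_1=z_0+1+\|F\|/(2\phi)$. The sets
\[
D_+=\{Z\ge z_1,\ P>p_++\lambda z_1\},\qquad D_-=\{Z\le-z_1,\ P<p_--\lambda z_1\}
\]
are forward invariant. Indeed, in $D_+$ we have $\dot P>0$, and at $Z=z_1$ we have $p>p_+$ and so $\dot Z>0$. The case of $D_-$ is symmetric. As $|Z_T|<z_1$, a solution of \eqref{eq:aux} enters neither set.

Let $z_2=z_1+\Delta/\lambda$. If $Z>z_2$, it follows that $p\le p_+-\lambda(Z-z_1)<p_-$, so $\dot Z<0$. Similarly, $\dot Z>0$ if $Z<-z_2$. Hence $\|Z\|\le z_2$, and $p$ varies by at most $2\lambda z_2+h(2\phi z_2+\|F\|)$ on an interval of length $h$. Every unit interval contains a time at which $u\le\rho+2z_2$, and so $p\le p_++4az_2$ at that time. Therefore
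\begin{equation}\label{eq:ubound}
\sup p^++\|u\|\le C(1+\|F\|).
\end{equation}
Every interval of length $3z_2/\rho$ contains a time at which $u>0$, and so $p>0$ at that time. This bounds $p$ from below, uniformly in $T\ge3z_2/\rho$.

\underline{Step 2: solvability of \eqref{eq:aux}.} We shoot from $p_0$. If $p_0$ is very negative, then $u\equiv0$ and $Z_T<-z_0$. The vector field has linear growth, so for large $p_0$ we have $p\ge p_0/2$ on a time interval that does not depend on $p_0$. The solution then enters $D_+$, and $Z_T>-z_0$. By continuity, some $p_0$ gives $Z_T=-z_0$. For two solutions,
\[
0=\big[\tilde Z\tilde p\big]_0^T=\int_0^T(\tilde u\tilde p+2\phi\tilde Z^2)\dif t,\qquad \tilde u\tilde p\ge0 .
\]
So $\tilde Z=0$, and $u$ is unique.

\underline{Step 3: the fixed point.} Given a continuous $\bar u\ge0$, let $L$ be its trailing volume and let $u^0$ solve \eqref{eq:major} with $\bar u$ in place of $u$. This is the Dirichlet problem $a_0\ddot X^0-\phi_0X^0=a_0b\omega^2\sin\omega t+\lambda\bar u/2$. The maximum principle bounds $X^0$, the equation bounds $\ddot X^0$, and so $\|X^0\|+\|u^0\|\le C(1+\|\bar u\|)$.

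Let $u$ solve \eqref{eq:aux} with $\hat s=s(L)$ and $F=\lambda_0u^0$. Equilibria are the fixed points of $\bar u\mapsto u$. For small $\lambda_0$, \eqref{eq:ubound} gives $\|u\|\le C'+\|\bar u\|/2$. Thus every fixed point has $\|u\|\le2C'$, and Step 1 gives the remaining bounds for large $T$. The map sends $\{0\le\bar u\le2C'\}$ into an equi-Lipschitz subset of itself. It is continuous by the Arzel\`a--Ascoli theorem and the uniqueness in Step 2. Schauder's theorem gives a fixed point. \qed

\subsection{Four Lemmas}

A \emph{complete orbit} is a bounded solution defined on $\R$, with $L\ge0$. A \emph{limit orbit} is a locally uniform limit of shifts $x^n(t_n+\cdot)$ of equilibrium trajectories, where $t_n\to\infty$ and $T_n-t_n\to\infty$. By Proposition~\ref{prop:exist}, every such sequence of shifts has a convergent subsequence. Limit orbits are complete orbits, and they form a set that is closed under shifts and locally uniform limits. When $b>0$, we count the clock $\omega t$ modulo $2\pi$ as a state variable. When $\lambda_0=0$, we discard \eqref{eq:major} unless stated otherwise.

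With $\eps=2\phi/\lambda$, $P=p+\lambda Z$ and $F=\lambda_0u^0$, system \eqref{eq:minor} becomes
\begin{equation}\label{eq:eps}
\dot p=\lambda(\rho-u)+\eps(P-p)-F,\qquad \dot L=\kappa(u-L),\qquad \dot P=\eps(P-p)-F .
\end{equation}
For the major trader, put $\beta=b\omega\phi_0/(\phi_0+a_0\omega^2)$ and define $(Y,y)$ by
\[
u^0=\rho_0-\beta\cos\omega t+y,\qquad X^0=Y-\frac{a_0\beta\omega}{\phi_0}\sin\omega t-\frac{\lambda\rho}{2\phi_0}.
\]
Then \eqref{eq:major} and the forcing take the form
\begin{equation}\label{eq:Y}
\dot Y=-y,\quad 2a_0\dot y=-2\phi_0Y-\lambda(u-\rho),\quad
F=\eta^0(\rho_0+y)+\eta^1\cos\omega t+\eta^2\sin\omega t,
\end{equation}
with $\eta=\lambda_0(1,-\beta,0)$. We will allow any $\eta\in\R^3$.

\begin{lemma}[Regularity]\label{lem:C1}
Consider \eqref{eq:eps} with $F=0$ and $\eps\in\R$, or \eqref{eq:eps}--\eqref{eq:Y} with $\eps>0$. Along every solution with $L>0$, the zeros of $m=p-s(L)$ are isolated. Such solutions are $C^1$ functions of time, the initial point, $\eps,\eta,\omega$, and a scale factor of $s$. In the variational equation, the derivative of $m\mapsto m^+$ is $\chi=\mathbf 1_{\{m>0\}}$.
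\end{lemma}

\begin{proof}
Let $m(t_0)=0$. Let hats denote the solution, with the same value at $t_0$, of the linear system obtained by replacing $u$ by $0$. Then $\hat L=L(t_0)e^{-\kappa(t-t_0)}$, and $\hat p$ is an exponential polynomial. It contains the term $-\eps\lambda\rho t^2/2$ if $\eps\ne0$, and the term $\lambda\rho t$ if $\eps=0$. So $\hat m=\hat p-s(\hat L)$ is analytic and unbounded on $\R$, and its zero at $t_0$ has a finite order $j$. Near $t_0$ we have $|m-\hat m|\le C\big|\int_{t_0}^t|m|\big|$, and Gronwall's inequality gives $m=\hat m+O(|t-t_0|^{j+1})$. So the zero is isolated.

The difference of two nearby solutions solves a linear equation with bounded coefficients. As one solution approaches the other, these coefficients converge to those of the variational equation wherever $m\ne0$, hence almost everywhere. Dominated convergence gives differentiability. It gives continuity of the derivative in the same way.
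\end{proof}

\begin{lemma}[From Limit Orbits to Turnpikes]\label{lem:turnpike}
Suppose that finitely many hyperbolic periodic orbits are each labeled transient or terminal. Suppose that every limit orbit either is one of them, or tends to a transient one as $t\to-\infty$ and to a terminal one as $t\to+\infty$. Then the whole equilibrium state satisfies \eqref{eq:turnpike}, with these orbits as profiles. If there is only one orbit, one can take $t_*=0$. The same holds if the only limit orbit is a hyperbolic rest point.
\end{lemma}

\begin{proof}
\underline{Local estimate.} Let $\xi_0,\dots,\xi_N$ be successive iterates of a $C^1$ map, all close to a hyperbolic fixed point $0$. Use the maximum of adapted norms on the stable and unstable subspaces. Estimate the stable part of $\xi_n$ from $\xi_{n-1}$, and the unstable part from $\xi_{n+1}$. This gives $|\xi_n|\le r\max(|\xi_{n-1}|,|\xi_{n+1}|)$ for some $r<1$, and hence $|\xi_n|\le Cr^{\min(n,N-n)}$.

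Apply this to the Poincar\'e map of one of the orbits $\Gamma$. The $n$th return time differs from the period by $O(|\xi_n|)$. Match the phase at the middle crossing and sum these errors. We find $\delta>0$ such that every solution $x$ that stays within $\delta$ of $\Gamma$ on $[t_1,t_2]$ satisfies, for some $\vartheta$,
\begin{equation}\label{eq:local}
|x_t-\Gamma_{t+\vartheta}|\le C\big(e^{-\nu(t-t_1)}+e^{-\nu(t_2-t)}\big),\qquad t_1\le t\le t_2 .
\end{equation}
For a rest point, use the time-one map. Reduce $\delta$ so that the closed $\delta$-neighborhoods of the orbits are disjoint.

\underline{Global step.} We claim that there is $H$ with the following property. If an equilibrium is at distance at least $\delta$ from all transient orbits at a time $t\ge H$, then it stays within $\delta$ of one terminal orbit on $[t+H,T-H]$.

Suppose not. Then there are equilibria $x^n$, such times $t_n\ge n$, and times $t_n'\in[t_n+n,T_n-n]$ at which $x^n$ is farther than $\delta$ from all terminal orbits. A limit orbit based at $t_n$ is not one of the transient orbits, so it tends to a terminal orbit $\Gamma$. Along a subsequence, there are therefore $r_n\in[t_n,t_n']$ with $\operatorname{dist}(x^n(r_n),\Gamma)\to0$. Let $r_n'\le t_n'$ be the first later time at which this distance equals $\delta$. By continuous dependence, $r_n'-r_n\to\infty$. A limit orbit based at $r_n'$ stays within $\delta$ of $\Gamma$ at all negative times, but it is not $\Gamma$. This contradicts the hypothesis.

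Let $t_*$ be the first time $t\ge H$ at which the distance from all transient orbits is at least $\delta$, or $T$ if there is none. Apply \eqref{eq:local} on $[H,t_*]$ and on $[t_*+H,T-H]$. The remaining intervals have bounded length and are absorbed into $C$. If there is only one orbit, label it terminal. Then $t_*\le H$, and it can be replaced by $0$.
\end{proof}

\begin{lemma}[Bounds on Complete Orbits]\label{lem:box}
Let $\lambda_0=0$. Every complete orbit has $L>0$, $P\in[p_-,p_+]$ and
\begin{equation}\label{eq:rect}
(p,L)\in\mathcal R:=[p_-,p_+]\times[0,\rho+\Delta/(2a)].
\end{equation}
In particular, $|\lambda Z|=|P-p|\le\Delta$ and $|u-\rho|\le\Delta/(2a)$. A complete orbit is determined by its rate $u$.
\end{lemma}

\begin{proof}
Boundedness gives
\[
P_t=\eps\int_0^\infty e^{-\eps r}p_{t+r}\dif r,\qquad L_t=\kappa\int_0^\infty e^{-\kappa r}u_{t-r}\dif r .
\]
Since $Z$ is bounded, $u$ cannot vanish on a half-line, so $L>0$. After passing to a limit of shifts, we may assume that $p$ attains its supremum. At that time $\dot p=0$ and $P\le p$, so \eqref{eq:eps} gives $u\le\rho$, and hence $p\le p_+$. The infimum is treated in the same way. The other bounds follow. For two complete orbits with the same $u$, we have $\tilde L=0$, $\tilde Z$ constant and $\dot{\tilde p}=2\phi\tilde Z$. So $\tilde Z=0$ and $\tilde p$ is constant. As $u>0$ somewhere, $\tilde p=0$.
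\end{proof}

For $\lambda_0=0$, the only rest point of \eqref{eq:minor} is $\mathbf e$, given by $Z=0$, $L=\rho$ and $p=2a\rho+s(\rho)$. Write $w=u-\rho$ and $\ell=L-\rho$, and define
\begin{align*}
V_1&=p\ell-\int_\rho^L\big(2ar+s(r)\big)\dif r+\frac{\lambda\ell^2}{2\kappa}-\phi\Big(Z-\frac\ell\kappa\Big)^2,\\
V_2&=\frac{(m^+)^2}{4a}-\rho m-\phi Z^2+\frac{\lambda\ell^2}{\kappa}-\int_\rho^Lg(r)(r-\rho)\dif r .
\end{align*}

\begin{lemma}[Lyapunov Functions]\label{lem:lyap}
Let $\lambda_0=0$. Along solutions with $L>0$,
\begin{equation}\label{eq:V}
\dot V_1=\frac{2a}{\kappa}\dot\ell^2-\Big(\lambda-\frac{2\phi}{\kappa}\Big)\ell^2+\kappa Lm^-,\qquad
\dot V_2=\frac1\kappa\Big(g(L)-\frac\lambda\kappa\Big)\dot\ell^2-\lambda\ell^2 .
\end{equation}
A complete orbit equals $\mathbf e$ if either (a) $g(L)\le g_*$ along it, or (b) $g(L)\ge g_*$ and $m\ge0$ along it.
\end{lemma}

\begin{proof}
We have $w=\ell+\dot\ell/\kappa$, and the derivative of $Z-\ell/\kappa$ is $\ell$. This gives
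$\dot V_1=(m-2aL)\dot\ell-(\lambda-2\phi/\kappa)\ell^2$.
Now $m-2aL=2a\dot\ell/\kappa-m^-$, and $\dot\ell=-\kappa L$ where $m<0$. The first identity follows. Next, $\dot m=2\phi Z-\lambda w+g\dot\ell$, so the first three terms of $V_2$ have derivative $w\dot m-2\phi Zw=gw\dot\ell-\lambda w^2$. Substituting $w=\ell+\dot\ell/\kappa$ gives the second identity.

If $\lambda\kappa\le2\phi$, put $V=V_1$, so that $\dot V\ge2a\dot\ell^2/\kappa$. Otherwise put $c=\lambda\kappa/(\lambda\kappa-2\phi)$ and $V=cV_1-V_2$, so that
\[
\dot V=\big(g_*-g(L)\big)\dot\ell^2/\kappa+c\kappa Lm^- .
\]
Under (a) or (b), $V$ is monotone along the orbit, and the same condition holds on its limit sets.

Suppose that $V$ is constant along a complete orbit satisfying (a) or (b). The set $\{g=g_*\}$ is discrete, because $s$ is analytic and bounded. Hence $L$ is constant. Then $u$ is constant, and $u=\rho$ because $Z$ is bounded. So $p$ is constant, $Z=0$, and the orbit is $\mathbf e$. This applies to the orbits in both limit sets of the given orbit. Thus $V$ has the same limit at $\pm\infty$ and is constant, so it applies to the given orbit too.
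\end{proof}

\subsection{Proofs of Theorem~\ref{thm:threshold} and Proposition~\ref{prop:size}}\label{pf:threshold}

The characteristic polynomial at $\mathbf e$ is
\begin{equation}\label{eq:char}
2az^3+\big(2a\kappa+\lambda-\kappa g(\rho)\big)z^2+(\lambda\kappa-2\phi)z-2\phi\kappa .
\end{equation}
It has a root on the imaginary axis only if $\lambda\kappa>2\phi$ and $g(\rho)=g_*$. In case (i), $\mathbf e$ is therefore hyperbolic, and it is the only limit orbit by Lemma~\ref{lem:lyap}. Lemma~\ref{lem:turnpike} gives the estimate.

For (ii), apply the Routh--Hurwitz criterion after the change $z\mapsto-z$. All roots of \eqref{eq:char} have positive real part exactly when
\[
\lambda\kappa>2\phi\quad\text{and}\quad\big(\kappa g(\rho)-2a\kappa-\lambda\big)(\lambda\kappa-2\phi)>4a\phi\kappa .
\]
This is the condition $g(\rho)>g_*$. So $\mathbf e$ is a source, and the vector field points strictly outwards on the boundary of a small open ellipsoid $\mathcal E$ centered at $\mathbf e$. Choose $\mathcal E$ disjoint from the plane $Z=-z_0$, in which all equilibria start. Then
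\begin{equation}\label{eq:avoid}
\text{no equilibrium and no limit orbit meets }\mathcal E .
\end{equation}

If (ii) fails, there are equilibria and intervals of length $2n$ on which $u\le\rho+1/n$ throughout or $u\ge\rho-1/n$ throughout. Centering these intervals gives a limit orbit on which $\dot Z$ has one sign. Then $Z$ is constant on its forward limit set. There $u\equiv\rho$, so this set is $\{\mathbf e\}$ by Lemma~\ref{lem:box}. This contradicts \eqref{eq:avoid} and proves Theorem~\ref{thm:threshold}.

Now take a nonconstant periodic solution. Both $w$ and $\ell$ have mean zero, and $\lambda\kappa>2\phi$ by Lemma~\ref{lem:lyap}. Also $\ell\not\equiv0$ by Lemma~\ref{lem:box}. Integrating $\dot V_1$ over a period gives $\int\dot\ell^2\le\omega_*^2\int\ell^2$, and Wirtinger's inequality bounds the period from below. The other claims of Proposition~\ref{prop:size} are in Lemma~\ref{lem:box}. \qed

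\subsection{Proofs of Proposition~\ref{prop:generic} and Theorem~\ref{thm:periodic}}\label{pf:periodic}

\underline{Step 1: the planar system.} Suppose that $g(\rho)>2a+\lambda/\kappa$. The only rest point of \eqref{eq:planar} has $u=L=\rho$. Its Jacobian has determinant $\lambda\kappa/(2a)$ and trace $(\kappa g(\rho)-\lambda-2a\kappa)/(2a)$, so it is a source. Since $\dot p<0$ above $p_+$ and $\dot p>0$ below $p_-$, forward orbits are bounded and periodic orbits lie in $\mathcal R$. On a periodic orbit $u$ has mean $\rho$, so $L>0$.

By the Poincar\'e--Bendixson theorem, every orbit other than the source tends to a periodic orbit. Each periodic orbit surrounds the source, so it crosses the transversal half-line $\Sigma=\{L=\rho,\ m>2a\rho\}$. The return map $\Pi$ is therefore defined on all of $\Sigma$, and it is $C^1$ by Lemma~\ref{lem:C1}. We use $A=m$ as the coordinate on $\Sigma$. The fixed points of $\Pi$ form a nonempty compact set. Under Assumption~\ref{ass:nondeg} they are isolated, so $1\le k<\infty$.

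\underline{Step 2: genericity.} For the spread $\mu s$, write \eqref{eq:planar} as
\[
\dot m=\lambda(\rho-u)+\mu g(L)\dot L,\qquad \dot L=\kappa(u-L),\qquad u=m^+/(2a).
\]
In these coordinates $\Sigma$ does not depend on $\mu$. Along the orbit that starts at $A\in\Sigma$, the function $N=\dot L\,\partial_\mu m-\dot m\,\partial_\mu L$ satisfies $N_0=0$ and $\dot N=dN+g(L)\dot L^2$, where $d$ is the divergence of the field. So $N>0$ at the return time, and $\partial_\mu\Pi=N/\dot L>0$. The set $\{\Pi(A,\mu)=A\}$ is thus covered by countably many graphs of $C^1$ functions $\mu(A)$. On them, $\partial_A\Pi=1$ exactly when $\mu'(A)=0$. By Sard's theorem, these critical values form a null set. Since $\partial_A\Pi>0$, Proposition~\ref{prop:generic} follows.

\underline{Step 3: localization.} Now let Assumption~\ref{ass:nondeg} hold. Each planar cycle is attracting or repelling. Call the repelling cycles and the source \emph{repellers}. Fix a small $\delta>0$. Choose $\delta_1\le\delta$ and $H_1$ so that planar orbits that start within $\delta_1$ of an attracting cycle stay within $\delta/2$ of it, and are within $\delta_1/2$ of it at time $H_1$. By compactness there is $H$ such that every planar orbit starting in $\mathcal R$, at distance at least $\delta$ from the repellers, comes within $\delta_1/2$ of an attracting cycle by time $H$.

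By Lemma~\ref{lem:box}, the component $(p,L)$ of a complete orbit lies in $\mathcal R$ and solves \eqref{eq:planar} up to a forcing of size at most $\eps\Delta$. For small $\eps$, Gronwall's inequality gives it the properties above with $\delta,\delta_1$ in place of $\delta/2,\delta_1/2$. So if $(p,L)$ is at distance at least $\delta$ from the repellers at time $t$, it stays within $\delta$ of one attracting cycle from time $t+H$ on. Each complete orbit is therefore of one of two types:
\begin{enumerate}
\item[(A)] $(p,L)$ stays within $\delta$ of the source, or of one cycle, at all times;
\item[(B)] $(p,L)$ stays within $\delta$ of one repeller near $t=-\infty$, and within $\delta$ of one attracting cycle near $t=+\infty$.
\end{enumerate}

\underline{Step 4: orbits of type (A).} Near the source we have $m>0$, and $g>g_*$ for small $\phi$. By Lemma~\ref{lem:lyap}(b), the only complete orbit there is $\mathbf e$.

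Let $\gamma$ be a planar cycle with period $\tau$, crossing $\Sigma$ at $A_\gamma$. For $A$ near $A_\gamma$, $P$ near $[p_-,p_+]$ and small $|\eps|$, the return map of \eqref{eq:eps} has the form
\[
(A,P)\mapsto\big(\hat\Pi(A,P,\eps),\ P+\eps M(A,P,\eps)\big),
\]
where $M$ is the integral of $P-p$ up to the return time. Both $\hat\Pi$ and $M$ are $C^1$. At $\eps=0$ we have $\hat\Pi=\Pi(A)$, and $\partial_PM$ is the return time. Since $\Pi'(A_\gamma)\ne1$, the implicit function theorem solves $\hat\Pi=A$, $M=0$. This gives a periodic orbit $\Gamma(\gamma)$ whose $(p,L)$ component and period converge to those of $\gamma$ as $\eps\to0$.

Take two complete orbits that stay near $\gamma$. By the mean value theorem, the differences of their successive crossings are bounded sequences satisfying
\begin{equation}\label{eq:diff}
\tilde A_{n+1}=\pi_n\tilde A_n+\alpha_n\tilde P_n,\qquad
\tilde P_{n+1}=(1+\eps\tau_n)\tilde P_n+\eps\beta_n\tilde A_n,\qquad n\in\mathbb Z .
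\end{equation}
For small $\delta$ and $\eps$, the numbers $\pi_n$ are uniformly close to $\Pi'(A_\gamma)$. Moreover $\tau_n\ge\tau/2$, $\beta_n$ is bounded uniformly in $\eps$, and $\|\alpha\|\to0$ as $\eps\to0$. The first equation gives $\|\tilde A\|\le C\|\alpha\|\,\|\tilde P\|$. Solving the second for $\tilde P_n$ gives
\[
(1+\eps\tau/2)\|\tilde P\|\le\|\tilde P\|+C\eps\|\tilde A\|,
\]
so $\|\tilde P\|\le C\|\tilde A\|$. These constants do not depend on $\eps$. For small $\eps$, both differences therefore vanish, and $\Gamma(\gamma)$ is the only complete orbit near $\gamma$. The linearized return map at $\Gamma(\gamma)$ also has the form \eqref{eq:diff}. It thus has no nonzero bounded two-sided orbit, which means that $\Gamma(\gamma)$ is hyperbolic.

\underline{Step 5: conclusion.} The limit sets of an orbit of type (B) consist of orbits of type (A). By \eqref{eq:avoid}, no limit orbit equals $\mathbf e$ or comes from $\mathbf e$. Label $\Gamma(\gamma)$ transient if $\gamma$ is repelling, and terminal if it is attracting. Lemma~\ref{lem:turnpike} now applies. The rate $u$ is a Lipschitz function of the state, and it is nonconstant on each $\Gamma(\gamma)$ by Lemma~\ref{lem:box}. This proves Theorem~\ref{thm:periodic}. \qed

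\subsection{Proof of Theorem~\ref{thm:onset}}\label{pf:onset}

For $\mu=1$, the only complete orbit is $\mathbf e$, by Lemma~\ref{lem:lyap}(a). The bounds of Lemma~\ref{lem:box} are uniform for $\mu$ near $1$. By compactness, all complete orbits lie in any prescribed neighborhood of $\mathbf e$ once $\mu$ is close enough to $1$.

Near $\mathbf e$ the system is analytic. Measure $p$ from its rest value. Since $g'(\rho)=0$, we have $2aw=p+g_*\ell+f(\ell)$, where
\[
f(\ell)=(\mu-1)g_*\ell+\tfrac16\mu g''(\rho)\ell^3+O(\ell^4).
\]
So the vector field is a fixed linear field plus $f(\ell)$ times a fixed vector. The polynomial \eqref{eq:char} can be written as
\[
2a(z^2+\omega_*^2)(z-\theta)-\kappa\big(g(\rho)-g_*\big)z^2,\qquad \theta=\phi\kappa/(a\omega_*^2)>0 .
\]
The root $i\omega_*$ therefore has derivative $z'=\kappa\omega_*/\big(4a(\omega_*+i\theta)\big)$ with respect to $g(\rho)$, and $\operatorname{Re}z'>0$.

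Let $\zeta$ be the complex eigencoordinate of $i\omega_*$, normalized so that $\ell=\zeta+\bar\zeta$ on the center subspace. By the first-order formula for a simple eigenvalue, $\dot\zeta=i\omega_*\zeta+z'f(\ell)$. As $f$ has no quadratic term, the normal form on the center manifold is
\[
\dot\zeta=i\omega_*\zeta+z'\big[(\mu-1)g_*+\tfrac12g''(\rho)|\zeta|^2\big]\zeta+\text{higher-order terms}.
\]
This is a nondegenerate supercritical Hopf bifurcation. We use two standard facts \cite[Chapters 3 and 5]{Kuz}. First, the two-dimensional center manifold contains every orbit that stays in a fixed small neighborhood of $\mathbf e$ at all times. Second, for small $\mu-1>0$ it contains exactly one periodic orbit $\Gamma$ in that neighborhood. This orbit is hyperbolic and attracting within the manifold, its period tends to $2\pi/\omega_*$, and $|\zeta|^2\sim2(\mu-1)g_*/|g''(\rho)|$ on it.

The remaining multiplier of $\Gamma$ tends to $e^{2\pi\theta/\omega_*}>1$, so $\Gamma$ is hyperbolic. By the Poincar\'e--Bendixson theorem, every complete orbit other than $\Gamma$ tends to $\mathbf e$ as $t\to-\infty$. By \eqref{eq:avoid}, $\Gamma$ is the only limit orbit, and Lemma~\ref{lem:turnpike} applies. Finally, $\ell$ is asymptotically a sinusoid of amplitude $2|\zeta|$, and $w=\ell+\dot\ell/\kappa$ gives the formula for $\mathcal A[U]$. \qed

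\subsection{Proof of Theorem~\ref{thm:major}}\label{pf:major}

In both settings we have shown that, for $\lambda_0=0$, the only complete orbit that avoids $\mathcal E$ is a hyperbolic cycle $\Gamma$. By Lemma~\ref{lem:box}, its period is $\tau=2\pi/\Omega$. The linear part of \eqref{eq:Y} has eigenvalues $\pm\sqrt{\phi_0/a_0}$. So $\Gamma$ lifts to exactly one complete orbit $\hat\Gamma$ of \eqref{eq:eps}--\eqref{eq:Y} with $\eta=0$. This orbit is $\tau$-periodic, and it is hyperbolic because its linearization is block triangular.

\underline{Step 1: localization and part (i).} By Proposition~\ref{prop:exist}, $\|F\|=O(\lambda_0)$. For small $\lambda_0$ the field still points outwards on $\partial\mathcal E$, so \eqref{eq:avoid} remains true. Any limit of limit orbits as $\lambda_0\to0$ is thus $\hat\Gamma$. Hence all limit orbits stay within $o(1)$ of $\hat\Gamma$, uniformly in time. This will give the claim about amplitudes.

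If $b=0$, the system is autonomous. Under a $C^1$-small perturbation, a hyperbolic fixed point of the Poincar\'e map persists and is the only two-sided orbit in a fixed neighborhood. So there is a single limit orbit, a hyperbolic cycle, and Lemma~\ref{lem:turnpike} applies. If $y$ were constant on this cycle, \eqref{eq:Y} would make $Y$ and then $u$ constant. This proves (i).

\underline{Step 2: the phase equation.} Let $b>0$ and $\omega=\Omega+O(\lambda_0)$. Take a section transversal to $\hat\Gamma$, with coordinates $\xi\in\R^4$ that vanish on $\hat\Gamma$. Let $\Phi(\xi,\eta,\omega)$ and $\Theta(\xi,\eta,\omega)$ be the return point and return time of the solution of \eqref{eq:eps}--\eqref{eq:Y} that starts from $\xi$ at time $0$. They are $C^1$, and do not depend on $\omega$ when $\eta=0$. With derivatives taken at $(0,0,\Omega)$, put
\[
K=(I-\Phi_\xi)^{-1}\Phi_\eta,\qquad \Lambda=(\Lambda_0,\Lambda_1,\Lambda_2)=\Theta_\xi K+\Theta_\eta .
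\]
Let a limit orbit cross the section at points $\xi_n$ and times $t_n$, and put $\psi_n=\omega t_n-2\pi n$. Restarting time at $t_n$ gives
\[
\xi_{n+1}=\Phi(\xi_n,\eta_n,\omega),\qquad \psi_{n+1}-\psi_n=\omega\Theta(\xi_n,\eta_n,\omega)-2\pi,
\]
where $\eta_n=\eta(\psi_n):=\lambda_0(1,-\beta\cos\psi_n,\beta\sin\psi_n)$. Since $\Phi_\xi$ is hyperbolic, every bounded two-sided sequence $(\zeta_n)$ satisfies
\begin{equation}\label{eq:hyp}
\|\zeta\|\le C\sup_n|\zeta_{n+1}-\Phi_\xi\zeta_n| .
\end{equation}
By Step 1, $\|\xi\|=o(1)$, and \eqref{eq:hyp} improves this to $\|\xi\|=O(\lambda_0)$. Then $\psi_{n+1}-\psi_n=O(\lambda_0)$ and $\eta_{n+1}-\eta_n=O(\lambda_0^2)$. Applying \eqref{eq:hyp} to $\xi_n-K\eta_n$ gives $\xi_n=K\eta_n+o(\lambda_0)$. Consequently,
\[
\psi_{n+1}-\psi_n=\tau(\omega-\Omega)+\Omega\Lambda\eta_n+o(\lambda_0).
\]
Step 4 shows that $(\Lambda_1,\Lambda_2)\ne0$. So there are $c_1,\psi^\circ\in\R$ and $c_2>0$ such that
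\begin{equation}\label{eq:adler}
\psi_{n+1}-\psi_n=\tau\lambda_0\big(G(\psi_n)+o(1)\big),\qquad
G(\psi)=\frac{\omega-\Omega}{\lambda_0}-c_1-2c_2\cos(\psi-\psi^\circ),
\end{equation}
uniformly in $n$ and in the limit orbit.

\underline{Step 3: locking.} Under \eqref{eq:tongue}, $G$ has two zeros modulo $2\pi$, and $|G'|\ge\sqrt3c_2$ at both. Call a zero unstable if $G'>0$ there, and stable otherwise. Fix a small $\delta$ and then let $\lambda_0$ be small. Outside the $\delta$-neighborhoods of the zeros, the steps in \eqref{eq:adler} have the sign of $G$ and size comparable to $\lambda_0$. So either $\psi_n$ stays within $2\delta$ of one zero for all $n$, or it stays within $2\delta$ of an unstable zero near $n=-\infty$ and of a stable zero near $n=+\infty$.

Take two limit orbits whose phases stay within $2\delta$ of the same zero $\psi_*$, and put $D=\|\tilde\psi\|$. In this paragraph, $o(\cdot)$ refers to $\delta,\lambda_0\to0$. We have $\tilde\eta_n=\eta'(\psi_*)\tilde\psi_n+o(\lambda_0)D$. The mean value theorem and \eqref{eq:hyp} give $\|\tilde\xi\|=O(\lambda_0)D$, and then $\tilde\psi_{n+1}-\tilde\psi_n=O(\lambda_0)D$. Hence $\tilde\eta_{n+1}-\tilde\eta_n=o(\lambda_0)D$, and \eqref{eq:hyp} gives $\tilde\xi_n=K\tilde\eta_n+o(\lambda_0)D$. Therefore
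\[
\tilde\psi_{n+1}=\big(1+\tau\lambda_0G'(\psi_*)\big)\tilde\psi_n+o(\lambda_0)D .
\]
For either sign of $G'(\psi_*)$, this forces $D\le o(1)D$. So $\tilde\psi=0$ and $\tilde\xi=0$.

There is thus at most one such sequence $(\xi_n,\psi_n)$ for each zero. It equals its own shift in $n$, so it is constant, and the solution has period $2\pi/\omega$. The same estimates apply to bounded solutions of the linearized recursion, so this periodic orbit is hyperbolic. Every other limit orbit runs from the periodic orbit at the unstable zero to the one at the stable zero. Lemma~\ref{lem:turnpike} now applies.

In \eqref{eq:local}, the clock coordinates of $x_t$ and $\Gamma_{t+\vartheta}$ differ by a constant, which is at most the minimum of the right-hand side. We may therefore align the two clocks at the cost of enlarging $C$. This gives $\vartheta_1=\vartheta_2=0$.

\underline{Step 4: the cycle responds to its own frequency.} It remains to prove that $(\Lambda_1,\Lambda_2)\ne0$. Here $g$ denotes minus the slope of the spread actually in force. The adjoint of the variational equation of \eqref{eq:eps} along $\Gamma$ is
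\begin{equation}\label{eq:adj}
\dot q_1=\frac{\chi v}{2a}+\eps(q_1+q_3),\qquad
\dot q_2=\frac{\chi g(L)v}{2a}+\kappa q_2,\qquad
\dot q_3=-\eps(q_1+q_3),
\end{equation}
where $v=\lambda q_1-\kappa q_2$. It has a nonzero $\tau$-periodic solution $q$, because $1$ is a multiplier. The vector $\Lambda$ is the derivative in $\eta$ of the return time at the fixed point of $\Phi(\cdot,\eta,\Omega)$. Differentiate the fixed-point condition in a direction with $\eta^0=0$ and pair the result with $q$. This gives
\[
(q\cdot\dot\Gamma)\,(\Lambda_1\eta^1+\Lambda_2\eta^2)=\int_0^\tau(q_1+q_3)(\eta^1\cos\Omega t+\eta^2\sin\Omega t)\dif t .
\]
So it suffices to show that the first Fourier coefficient of $q_1+q_3$ is nonzero. Normalize $\|q\|=1$. By compactness, it is enough to check this for every subsequential limit of $q$, as $\mu\downarrow1$ in one setting and as $\phi\to0$ in the other.

In the setting of Theorem~\ref{thm:onset}, the limit is a nonzero $2\pi/\omega_*$-periodic solution of \eqref{eq:adj} with $\chi=1$ and $g=g_*$. It is a pure first harmonic. If $q_1+q_3\equiv0$, then \eqref{eq:adj} gives in turn $q_3=0$, $q_1=0$ and $q_2=0$, which is impossible.

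In the setting of Theorem~\ref{thm:periodic}, the last equation gives $\|q_3\|\le\|q_1\|$. As $\eps\to0$, $\chi$ converges almost everywhere by Lemma~\ref{lem:C1}. In the limit, $q_3$ is constant and $(q_1,q_2)$ is a nonzero periodic adjoint solution along the planar cycle $\gamma$. Its scalar product with $\dot\gamma$ is constant. This constant is nonzero, since $(q_1,q_2)$ already annihilates the eigenvector of the multiplier different from $1$. So $(q_1,q_2)$ has the same winding number as $\dot\gamma$. This is $\pm1$, because $\gamma$ is a regular simple closed $C^1$ curve. The pair $(q_1,v)$ is an invertible linear image of $(q_1,q_2)$, and it satisfies
\[
\dot q_1=\frac{\chi v}{2a},\qquad \dot v=\Big(\kappa+\frac{\chi(\lambda-\kappa g)}{2a}\Big)v-\kappa\lambda q_1 .
\]
It crosses the axis $v=0$ transversally and always clockwise. Hence $v$ has exactly two zeros per period, and $q_1$ has opposite signs at them. So $\dot q_1\ge0$ on one of the two arcs between the zeros, $\dot q_1\le0$ on the other, and $\dot q_1\not\equiv0$.

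Choose a trigonometric polynomial $h$ of degree one that is positive inside the first arc and negative inside the second. Then $-\int\dot hq_1=\int h\dot q_1>0$. As $\dot h$ is a pure first harmonic, the first Fourier coefficient of $q_1$ is nonzero. \qed

\section{Conclusion}

Periodic volume does not require a periodic target. When the spread falls steeply enough with trailing volume, front-running makes steady execution unreachable, and every deterministic equilibrium of the minor traders' game oscillates. For a small tracking penalty and generic spreads, and near a nondegenerate onset, the oscillation is periodic up to exponentially decaying transients. When that cycle is unique, a weak and nearly resonant major trader is enough to tie it to the clock.

Exact periodicity for all parameters above the threshold remains open, as does the intermediate case $g(\rho)<g_*<\sup g$. We have not treated heterogeneous minor traders, random aggregate flows or a major trader with strong impact. Nor have we tested the mechanism on data. Broussard and Nikiforov \cite{BN} find no cost advantage at the five- and ten-minute spikes in their sample, so it need not lie behind every observed periodicity.

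\end{document}
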